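\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\En{\mathcal{E}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cdist}{\stackrel{d}{\rightarrow}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Markov scaling limits for the number of clusters\\ in Gibbs-type population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.82\textwidth}
\footnotesize\noindent
A Gibbs-type prior induces a Moran population model, which is a Gibbs sampler run on a prior sample of size $n$. Diffusion limits for its number of clusters have been derived by passing to an auxiliary chain, in which the number of singletons is replaced by a function of the number of clusters. We obtain Markov limits for the actual number of clusters. Let the discount be any $\alpha<1$, and let the law of the number of clusters be asymptotically smooth on a scale much larger than $\log n$, $\log^2n$ or $n^\alpha\log^{1-\alpha}n$, according as $\alpha$ is negative, zero or positive. For a population started on that scale, in equilibrium or from a Pitman--Yor sample, the limit is an explicit diffusion, provided the latter does not reach the boundary. Its diffusion coefficient depends on the prior only through $\alpha$, and has a transition at $\alpha=-1$. The stationary diffusions $S_\gamma$, introduced by Ruggiero and Sordello as approximations, turn out for $\gamma\ge1$ to be exact limits of populations with discount $-\gamma$. For a fixed mixture of finite mixtures in equilibrium, with Dirichlet parameter $\gamma$ and no gaps in the prior on the number of components, we show that the finite dimensional distributions have a nondegenerate Markov limit if and only if $\gamma\ge1$. The limit is a birth and death process, on the time scale $n^{1+\gamma}$ for $\gamma>1$ and $n^2\log n$ for $\gamma=1$.
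\end{minipage}
\end{center}

\section{Introduction}

The number of groups in a sample is among the first quantities reported when a Bayesian mixture is fitted, and its trace is among the first to be monitored when the model is simulated. In the hierarchy
\[
P\sim\mathscr P,\qquad X_i\mid P\overset{iid}{\sim}P,\qquad Y_i\mid X_i\overset{ind}{\sim}f(\cdot\mid X_i),
\]
with $P$ almost surely discrete, this is the number $K_n$ of distinct values among $X_1,\ldots,X_n$. Many common choices of $\mathscr P$ are of Gibbs type \citep{GP05,DB15}, and are classified by a discount $\alpha<1$. Negative discounts give mixtures of finite mixtures \citep{RG97,MH18}, for which $K_n$ stays bounded. A null discount gives Dirichlet processes, possibly with random concentration \citep{EW95}, for which $K_n$ grows as $\log n$. Positive discounts give, among others, Pitman--Yor and normalised generalised gamma processes \citep{PY97,LMP07}, for which $K_n$ grows as $n^\alpha$.

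Each of these priors can be set in motion by repeatedly redrawing a uniformly chosen $X_i$ from its conditional law given the others \citep{RW09}. The result is a population model of Moran type. A natural question is whether its number of clusters $K_n(\cdot)$ follows an autonomous Markov dynamics when $n$ is large. For finite $n$ it does not in general, because a cluster can disappear only when it is a singleton. \citet{RWF13}, \citet{R14} and \citet{RS16} deal with this by substituting $\alpha K_n$ for the number of singletons, and find the diffusion limit of the resulting auxiliary chain. The substitution is not innocuous. In the generalised gamma case the population is stationary, whereas the limit has no stationary law. To recover stationarity, \citet{RS16} approximate their limit by the diffusions
\begin{equation}\label{Sgamma}
\d S_\gamma(t)=\beta S_\gamma(t)^{-1/\sigma}\d t+\sqrt{2\sigma S_\gamma(t)^{1+\gamma}}\,\d W(t),\qquad \beta,\gamma>0,\quad\sigma\in(0,1),
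\end{equation}
where $W$ is a Brownian motion. These are built from postulated transition rates, with no underlying population.

In this paper we derive Markov scaling limits for the actual number of clusters. The first result, Theorem \ref{thm:diffusion}, holds for every $\alpha<1$ and allows the prior to depend on $n$. Suppose that $\P(K_n=k)$ is asymptotically proportional to $\psi(k/k_n)$, with $\psi$ positive and $C^1$, and that
\begin{equation}\label{sparse}
\frac{k_n}{n}\to0,\qquad \frac{k_n}{\ell_n}\to\infty,\qquad
\ell_n=\begin{cases}\log n,&\alpha<0,\\ \log^2n,&\alpha=0,\\ n^\alpha\log^{1-\alpha}n,&\alpha>0.\end{cases}
\end{equation}
Start the population with order $k_n$ clusters, in equilibrium or from a Pitman--Yor sample. Then $K_n(\lfloor\tau_nt\rfloor)/k_n$ converges to the diffusion with generator $\psi^{-1}(\psi Df')'$, provided this does not reach $0$ or $\infty$. Writing $\alpha_+=\max(\alpha,0)$, the time scale and the diffusion coefficient are
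\begin{equation}\label{table}
\begin{array}{lll}
-1<\alpha<1:\quad&\tau_n=n^2,&D(s)=\dfrac{(1-\alpha_+)^2\,s^2}{\sum_{j\ge1}\frac1{j(j+\alpha)}-1},\\[6mm]
\alpha=-1:&\tau_n=n^2\log(n/k_n),&D(s)=s^2,\\[2mm]
\alpha=-\gamma<-1:\quad&\tau_n=n^2(n/k_n)^{\gamma-1},\quad&D(s)=(\gamma-1)\gamma^\gamma s^{1+\gamma}.
\end{array}
\end{equation}
All three lines come from a single formula, which also covers $k_n=n$. It follows that, for $\gamma\ge1$, \eqref{Sgamma} is the exact limit of a Gibbs-type population with discount $-\gamma$. It also follows that Dirichlet and normalised generalised gamma priors with increasingly diffuse gamma hyperpriors lead to logistic diffusions.

The second result, Theorem \ref{thm:bd}, concerns a fixed prior with discount $-\gamma<0$, whose number of components has a support of the form $\{1,\ldots,k^*\}$, $2\le k^*\le\infty$. In equilibrium, and in the sense of finite dimensional distributions, $K_n(\cdot)$ has a nondegenerate Markov limit if and only if $\gamma\ge1$. At the customary value $\gamma=1$ the time scale is $n^2\log n$, and $k$ clusters become $k-1$ at rate $k(k-1)$. Neither theorem covers a fixed prior with $\alpha\ge0$ on its natural scale $\log n$ or $n^\alpha$. Both concern the prior dynamics, without data.

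For the Pitman--Yor model with fixed parameters, the limit of the cluster frequencies is the diffusion of \citet{P09}. See \citet{SW21} for ordered versions, \citet{FPRW21} for the continuity of its diversity, and \citet{FS26} for a recent account. \citet{AZ25} obtain a Wright--Fisher limit for the sampler with a fixed number of components, and \citet{BCDF26} study the static fluctuations of $K_n$ when the concentration is large. The time scales $n^{1+\gamma}$ and $n^2\log n$ also occur in the metastability of zero range processes \citep{BL12,LMS23}. Our proofs use the variational scheme of \citet{M94}, correctors and maximal inequalities in the spirit of \citet{KV86}, and resolvents as in \citet{LMS25}. The ingredient that makes these applicable here is an exact covariance identity, Proposition \ref{prop:identity}, which is related to the triangular structure of such chains found by \citet{P09} and \citet{F09}.

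\section{Preliminaries on Gibbs-type priors}

A random partition $\Pi_n$ of $[n]=\{1,\ldots,n\}$ has a Gibbs law with discount $\alpha<1$ if
\[
\P(\Pi_n=\{A_1,\ldots,A_k\})=V_{n,k}\prod_{j=1}^k(1-\alpha)_{|A_j|-1},
\]
where $(x)_j=x(x+1)\cdots(x+j-1)$. The ties in a sample from a Gibbs-type prior have such a law. The conditional law of $\Pi_n$ given $K_n$ depends on $\alpha$ only. We write $\Pi_i$ for the restriction of $\Pi_n$ to $[i]$ and $K_i$ for its number of blocks, with $K_0=0$. Further, $\lambda$ denotes the multiset of block sizes of $\Pi_n$, $J$ is the size of the block containing $n$, and $\G=\sigma(\Pi_{n-1})$.

The Pitman--Yor law $\P_\theta$ has $V_{n,k}=\prod_{l=1}^{k-1}(\theta+l\alpha)/(\theta+1)_{n-1}$, where $\theta>-\alpha$ if $\alpha\ge0$, and $\theta=M|\alpha|$ with $M\in\N$ if $\alpha<0$. In the latter case $\Pi_n$ is obtained by sampling from $M$ components with symmetric Dirichlet$(|\alpha|)$ weights. Under $\P_\theta$, individual $i+1$ joins a given block of size $j$ with probability $(j-\alpha)/(\theta+i)$, and opens a new block with probability
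\[
\pi_i=\frac{\theta+\alpha K_i}{\theta+i}.
\]
The likelihood ratios are monotone in $K_n$, so $K_n$ is stochastically increasing in $\theta$. For $\alpha\le0$, every Gibbs-type prior on discrete measures is obtained by randomising $\theta$ \citep{GP05}. For $\alpha,\theta>0$, the Pitman--Yor prior is the normalised generalised gamma prior $\mathrm{GG}(\beta,\alpha)$ of \citet{LMP07} with $\beta\sim\mathrm{Gamma}(\theta/\alpha,1)$; see Proposition 21 in \citet{PY97}.

In the computations below we take $\theta\ge2|\alpha|$ if $\alpha<0$, and $\theta\ge2$ otherwise. Put $\bar K_i=\E_\theta K_i$ and
\[
v_i=\E_\theta\pi_i=\frac{(\theta+\alpha)_i}{(\theta+1)_i},\qquad B_i=\theta+\alpha\bar K_i=(\theta+i)v_i,\qquad Z_i=\frac{K_i-\bar K_i}{B_i}.
\]
Since $B_{i+1}=(\theta+i+\alpha)v_i$, the sequence $Z_i$ is a martingale with $Z_0=0$ and
\begin{equation}\label{mart}
Z_{i+1}-Z_i=\frac{K_{i+1}-K_i-\pi_i}{B_{i+1}}.
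\end{equation}
Define $\nabla F(\theta)=\{F(\theta+\alpha)-F(\theta)\}/\alpha$, read as $F'(\theta)$ when $\alpha=0$. The form of $V_{n,k}$ shows that $\d\P_{\theta+\alpha}/\d\P_\theta=\pi_i/v_i=1+\alpha Z_i$ on $\sigma(\Pi_i)$, and that $Z_n$ is the score when $\alpha=0$. Hence, for every function $f$ of $\Pi_n$,
\begin{equation}\label{score}
\nabla\E_\theta f=\E_\theta(Z_nf).
\end{equation}
When $\alpha\ne0$, the symbol $\int\cdot\,\d\theta$ stands for $|\alpha|$ times the sum over a lattice of span $|\alpha|$, so that integrals of $\nabla F$ telescope. The lattice is $|\alpha|\N$ if $\alpha<0$. If $\alpha>0$ it is arbitrary and may depend on $n$.

Given $J=j$, the other blocks form a $\P_{\theta+\alpha}$ partition of $n-j$ points \citep[Chapter 3]{P06}. The probabilities $p_j=\P_\theta(J=j)$ satisfy
\begin{equation}\label{pj}
p_1=v_{n-1},\qquad \frac{p_{j+1}}{p_j}=\frac{j-\alpha}{j}\cdot\frac{n-j}{\theta+\alpha+n-j-1}.
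\end{equation}
By Stirling's formula,
\begin{equation}\label{stirling}
v_i=G_\theta(\theta+i)^{\alpha-1}e^{O(1/(\theta+i))},\qquad G_\theta=\frac{\Gamma(\theta+1)}{\Gamma(\theta+\alpha)}=\theta^{1-\alpha}e^{O(1/\theta)}.
\end{equation}
Consequently $\bar K_i\sim\Lambda_i(\theta):=\int_0^i(1+u/\theta)^{\alpha-1}\d u$ as $\theta\to\infty$, uniformly in $i\ge1$.

We consider two scaling regimes. In the \emph{sparse} regime, $k_n$ satisfies \eqref{sparse}, $b_n$ is defined by $\Lambda_n(b_n)=k_n$, and we set $\kappa(x)=x^{1-\alpha_+}$ and $I=(0,\infty)$. Condition \eqref{sparse} then says that $b_n/n\to0$ and $b_n/\log n\to\infty$. In the \emph{dense} regime, $k_n=b_n=n$, $\kappa(x)=\Lambda_1(x)$ and $I=(0,1)$. In both regimes $\kappa$ is an increasing diffeomorphism from $(0,\infty)$ to $I$, and $x\mapsto\Lambda_n(b_nx)/k_n$ converges to $\kappa$ locally uniformly, together with its derivative.

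In these regimes, all estimates are understood to be uniform for $\theta/b_n$ in compact subsets of $(0,\infty)$. They are unaffected if the sample size is changed to $n\pm1$ while $b_n$ and $k_n$ are kept. A quantity is called \emph{negligible} if it is $O(n^{-p})$ for every $p$, and $c,C$ denote positive constants. We shall need the concentration of the rarefaction curve
\begin{equation}\label{rarefaction}
\hat K_i=\E(K_i\mid\lambda)=\sum_{j\in\lambda}\Big\{1-\binom{n-j}{i}\Big/\binom ni\Big\},\qquad 0\le i\le n,
\end{equation}
which is concave in $i$ and has $\hat K_n=K_n$.

\begin{proposition}\label{prop:conc}
In either regime, $\P_\theta(\max_{1\le i\le n}|\hat K_i/\bar K_i-1|>\eps)$ is negligible for every $\eps>0$.
\end{proposition}

\begin{proof}
Let $\eps<1/2$. If $\alpha\le0$, then for real $t$ the variables $e^{tK_i}$ and $(e^t-1)\pi_i$ are oppositely monotone functions of $K_i$. Thus $\E_\theta e^{tK_{i+1}}\le\{1+(e^t-1)v_i\}\E_\theta e^{tK_i}$. It follows that $\E_\theta e^{tK_i}\le\exp\{(e^t-1)\bar K_i\}$, which gives, for all $\theta$ and $i$,
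\begin{equation}\label{chernoff}
\P_\theta(|K_i/\bar K_i-1|>\eps)\le2e^{-\eps^2\bar K_i/3}.
\end{equation}

If $\alpha>0$ we use the inequality of \citet{F75}: a martingale started at zero, with increments bounded by $d$ and predictable variation bounded by $V$, leaves $[-y,y]$ with probability at most $2\exp\{-y^2/(2V+2dy)\}$. Put $\zeta=\bar K_i/B_i\le1/\alpha$. By telescoping, $\zeta=\theta\sum_{l<i}v_l/(B_lB_{l+1})$. Stop $Z$ when $|Z|$ first exceeds $\eps\zeta$. Before that time $\pi_l=v_l(1+\alpha Z_l)\le2v_l$, and $B_{l+1}\ge B_l\ge\theta$, so up to time $i$ we can take $V=2\zeta/\theta$ and $d=1/\theta$. The left side of \eqref{chernoff} is therefore at most $2e^{-\eps^2\theta\zeta/6}$, where $\theta\zeta\ge\min(\theta,\bar K_i)/2$.

Choose $\delta>0$ so small that $\bar K_{i_0}/i_0\ge1-\eps$ at $i_0=\lceil\delta b_n\rceil$. For $i\ge i_0$ we have $\bar K_i\ge cb_n$, so both tail bounds are negligible. By Jensen's inequality,
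\[
\eps\,\P_\theta(|\hat K_i/\bar K_i-1|>2\eps)\le\E_\theta(|K_i/\bar K_i-1|-\eps)_+\le n\,\P_\theta(|K_i/\bar K_i-1|>\eps),
\]
and a union bound settles the range $i\ge i_0$. For $i<i_0$, note that $\hat K_i/i$ and $\bar K_i/i$ are nonincreasing and at most one. Both then lie in $[1-3\eps,1]$ outside a negligible event. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{A Gibbs-type population model and a covariance identity}

Fix a Gibbs law $\P$ on the partitions of $[n]$. At each step, a uniformly chosen individual is removed and then reinserted according to its conditional law given the partition of the others. For a Gibbs-type prior this is a draw from the generalised P\'olya urn, and the chain is the Moran model of \citet{RS16}. States of probability zero, if any, are made absorbing. The block sizes form a Markov chain $\lambda(m)$, $m\ge0$, and $K_n(m)$ is its number of blocks.

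The transition operator $T_n$ is an average of conditional expectations, so it is self-adjoint in $L^2(\P)$ with spectrum in $[0,1]$. From now on, functions of the state depend on $\lambda$ only. By exchangeability, the Dirichlet form is $\E\{f(f-T_nf)\}=\E\Var(f\mid\G)$. It is convenient to define, for any finite measure $\mu$ on partitions,
\begin{equation}\label{form}
\En_\mu(f)=\min\Big\{\int(f-h)^2\d\mu:\ h\text{ is $\G$-measurable}\Big\}.
\end{equation}
Then $\En_\P$ is the Dirichlet form, and $\En_\mu$ is homogeneous and superadditive in $\mu$. We write $\En_\theta$ when $\mu=\P_\theta$.

The next result measures how much Dirichlet form a function needs in order to distinguish neighbouring values of $\theta$. Define
\[
H_\theta(j)=\sum_{i=0}^{n-1}\omega_iq_i(j),\qquad q_i(j)=\binom{n-j}{i}\Big/\binom{n-1}{i},\qquad \omega_i=\omega_i(\theta)=\frac{\theta(\theta+n-1)}{(\theta+i)B_{i+1}},
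\]
and let $R_n(\theta)=\Var_\theta H_\theta(J)$.

\begin{proposition}\label{prop:identity}
For every function $f$ of the block sizes,
\begin{equation}\label{identity}
\theta\,\nabla\E_\theta f=\E_\theta\Cov_\theta\big(H_\theta(J),f\mid\G\big),
\end{equation}
and consequently
\begin{equation}\label{flow}
(\theta\,\nabla\E_\theta f)^2\le R_n(\theta)\,\En_\theta(f).
\end{equation}
Moreover, if $\hat K^-$ denotes the rarefaction curve of $\Pi_{n-1}$,
\begin{equation}\label{condmean}
\E_\theta\big(H_\theta(J)\mid\G\big)=\frac{\theta H_\theta(1)}{\theta+n-1}+(1+\alpha)\sum_{i=1}^{n-1}\frac{\omega_i\hat K^-_i}{\theta+i-1}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $0\le i\le n-1$. For $l>i$, let $\eta_l$ be the indicator that the block of $l$ does not meet $[i]$. Adding up the urn weights gives
\begin{equation}\label{polya}
(\theta+n-1)\E_\theta(\eta_n\mid\G)=\theta+\alpha K_i+\sum_{l=i+1}^{n-1}\eta_l.
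\end{equation}
By exchangeability $\E_\theta(f\eta_l)$ does not depend on $l$, and $\eta_{i+1}=K_{i+1}-K_i$. Therefore
\[
(\theta+n-1)\,\E_\theta\big[\eta_n\{f-\E_\theta(f\mid\G)\}\big]=(\theta+i)\,\E_\theta\big[f(K_{i+1}-K_i-\pi_i)\big].
\]
The variable $f-\E_\theta(f\mid\G)$ is invariant under permutations of $[n-1]$, and the average of $\eta_n$ over these permutations is $q_i(J)$. We may thus replace $\eta_n$ by $q_i(J)$. Multiplying by $\omega_i/(\theta+n-1)$, summing over $i$ and using \eqref{mart} and \eqref{score} gives \eqref{identity}. The Cauchy--Schwarz inequality gives \eqref{flow}.

Averaging \eqref{polya} over the same permutations yields
\[
(\theta+n-1)\E_\theta(q_i(J)\mid\G)=\theta+\alpha\hat K^-_i+(n-1-i)(\hat K^-_{i+1}-\hat K^-_i).
\]
Multiply by $\omega_i$ and sum, noting that $\sum_i\omega_i=H_\theta(1)$. Since $\omega_{i-1}/\omega_i=1+(1+\alpha)/(\theta+i-1)$, the coefficient of $\hat K_i^-$ is
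\[
\alpha\omega_i+(n-i)\omega_{i-1}-(n-1-i)\omega_i=(1+\alpha)\,\omega_i\,\frac{\theta+n-1}{\theta+i-1},
\]
which proves \eqref{condmean}.
\end{proof}

The quantity $R_n$ plays the role of a resistance. Its asymptotics are governed by
\begin{equation}\label{r}
r_\alpha(z)=\int_0^1\!\!\int_0^1(1-zst)^{\alpha-1}\d s\,\d t-1=\sum_{j\ge1}\frac{(1-\alpha)_j}{j!}\frac{z^j}{(j+1)^2},\qquad0<z<1.
\end{equation}

\begin{proposition}\label{prop:resistance}
Let $n\to\infty$. Suppose either that $\theta\to\infty$ with $\theta=O(n)$, or that $\theta$ is fixed and $\alpha\le-1$. Then
\[
R_n(\theta)\sim\frac{\theta^{1-\alpha}}{G_\theta}\,n^2\,r_\alpha\Big(\frac n{n+\theta}\Big).
\]
In the first case we also have $\E_\theta H_\theta(J)\sim n$ and $\E_\theta H_\theta(J)^2=O(R_n(\theta))$.
\end{proposition}

\begin{proof}
By \eqref{stirling},
\begin{equation}\label{omega}
\omega_i=\theta(\theta+n)G_\theta^{-1}(\theta+i)^{-1-\alpha}e^{O(1/(\theta+i))}.
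\end{equation}
As $\E_\theta q_i(J)=v_i$, in the first case $\E_\theta H_\theta(J)\sim\theta(\theta+n)\int_0^n(\theta+u)^{-2}\d u=n$. In the second case this mean is $O(n)$.

Let $U$ be the size of the union of two independent uniform subsets of $[n-1]$ of sizes $i$ and $l$. Then $\E_\theta\{q_i(J)q_l(J)\}=\E v_U$. We have $\max(i,l)\le U\le i+l$ and $\Var U\le\min(i,l)$, and $\E U$ is within one of $i+l-il/n$. So $(\theta+U)/(\theta+\E U)$ lies in $[1/2,2]$ and has variance at most $1/(\theta+\max(i,l))$. It follows that $\omega_i\omega_l\E v_U$ equals the integral over $[i,i+1]\times[l,l+1]$ of
\[
\frac{\theta^2(\theta+n)^2}{G_\theta}\cdot\frac{(\theta+u+y-uy/n)^{\alpha-1}}{(\theta+u)^{1+\alpha}(\theta+y)^{1+\alpha}},
\]
up to a factor that is bounded above and below and tends to one as $\theta+\min(i,l)\to\infty$. Put $z=n/(n+\theta)$, $s=u/\{z(\theta+u)\}$ and $t=y/\{z(\theta+y)\}$. Then
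\[
\theta(\theta+u+y-uy/n)=(\theta+u)(\theta+y)(1-zst),
\]
and the integral over $[0,n]^2$ becomes $\theta^{1-\alpha}G_\theta^{-1}n^2\{1+r_\alpha(z)\}$.

In the first case this is equivalent to $\E_\theta H_\theta(J)^2$, and the claims follow because $r_\alpha(z)$ is bounded away from zero. In the second case $r_\alpha(z)\to\infty$. The squared mean is $O(n^2)$, and for fixed $L$ the terms with $\min(i,l)\le L$ contribute at most $2\sum_{i\le L}\omega_i\,\E_\theta H_\theta(J)=O(n^2)$. Both can therefore be ignored.
\end{proof}

For $\alpha>-1$ we have
\[
r_\alpha(1)=\int_0^1(1-y)^{\alpha-1}\log(1/y)\,\d y-1=\sum_{j\ge1}\frac1{j(j+\alpha)}-1.
\]
For $\alpha=-\gamma\le-1$ the coefficients in \eqref{r} are equivalent to $j^{\gamma-2}/\Gamma(1+\gamma)$, so that, as $z\uparrow1$,
\begin{equation}\label{rdiverge}
r_{-1}(z)\sim\log\frac1{1-z},\qquad r_{-\gamma}(z)\sim\frac{(1-z)^{1-\gamma}}{\gamma(\gamma-1)}\quad(\gamma>1).
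\end{equation}
In the sparse regime, let $\tau_n$ and $D$ be as in \eqref{table}. In the dense regime, let
\begin{equation}\label{denseD}
\tau_n=n^2,\qquad D(\kappa(x))=\frac{\{x\kappa'(x)\}^2}{r_\alpha(1/(1+x))}.
\end{equation}
Since $b_n\sim\gamma k_n$ in the sparse regime with $\alpha=-\gamma<0$, Proposition \ref{prop:resistance} gives in all cases
\begin{equation}\label{a}
\frac{\tau_nx^2}{R_n(\theta)}\sim a(x):=\frac{D(\kappa(x))}{\kappa'(x)^2},\qquad x=\theta/b_n.
\end{equation}
We record two more consequences of \eqref{stirling} and \eqref{omega}, valid in either regime:
\begin{equation}\label{sizes}
H_\theta(1)\sim(\theta+n)\int_0^{n/\theta}\frac{\d u}{(1+u)^{1+\alpha}}=O\Big(\frac{\tau_n}{b_n}\Big),\qquad
\Sigma_\theta:=\sum_{i=0}^{n-1}\frac{\omega_i\bar K_{i+1}}{i+1}=O\Big(\frac{\tau_n}n\Big).
\end{equation}
For the second, $\Sigma_\theta/n$ is comparable to the integral over $[0,n/\theta]$ of $u^{-1}(1+u)^{-1-\alpha}\int_0^u(1+y)^{\alpha-1}\d y$. This function is bounded near zero. At infinity it is $O(u^{-2}\log u)$ if $\alpha\ge0$ and $O(u^{-2-\alpha})$ if $\alpha<0$.

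The last result of this section shows that \eqref{flow} is asymptotically sharp. It also provides a local limit theorem, which will let us compare a general Gibbs law with a mixture of Pitman--Yor laws.

\begin{proposition}\label{prop:local}
In either regime the following hold.

\noindent\textup{(i)} $\E_\theta\Var_\theta(H_\theta(J)\mid\G)\sim R_n(\theta)$.

\noindent\textup{(ii)} Let $F\subset(0,\infty)$ be a compact interval and let $w$ be positive and continuous on $F$. Uniformly for $x=\kappa^{-1}(k/k_n)$ in compact subsets of the interior of $F$,
\[
\frac1{b_n}\int_{b_nF}w(\theta/b_n)\,\P_\theta(K_n=k)\,\d\theta\sim\frac{w(x)}{k_n\kappa'(x)}.
\]
\end{proposition}

\begin{proof}
Let $Y=\E_\theta(H_\theta(J)\mid\G)\in[0,H_\theta(1)]$. By \eqref{condmean} and Proposition \ref{prop:conc}, for every $\eps>0$,
\begin{equation}\label{Yconc}
|Y-\E_\theta Y|\le\eps\Sigma_\theta
\end{equation}
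outside an event of negligible $\P_\theta$ probability. The same holds under $\P_{\theta+\alpha}$, since $\E_{\theta+\alpha}K_i\sim\E_\theta K_i$ uniformly in $i$. Up to a negligible term,
\[
\Var_\theta Y=\E_\theta\{Y(Y-\E_\theta Y)\}\le\eps\Sigma_\theta\,\E_\theta Y\le C\eps\tau_n .
\]
As $R_n(\theta)$ is of order $\tau_n$, this proves (i).

For (ii), apply \eqref{identity} to $f=\ind\{K_n\ge k\}$. The conditional covariance vanishes unless $K_{n-1}=k-1$, in which case it equals $\pi_{n-1}\{H_\theta(1)-Y\}$. Since $\pi_{n-1}\d\P_\theta=v_{n-1}\d\P_{\theta+\alpha}$ on $\G$,
\[
\theta\,\nabla\P_\theta(K_n\ge k)=v_{n-1}\,\E_{\theta+\alpha}\big[\{H_\theta(1)-Y\}\ind\{K_{n-1}=k-1\}\big].
\]
We have $\Sigma_\theta\le H_\theta(1)$. Comparing \eqref{sizes} with $n=(\theta+n)\int_0^{n/\theta}(1+u)^{-2}\d u$ shows that $H_\theta(1)-n\ge cH_\theta(1)$. By \eqref{Yconc} we can thus replace $Y$ by $n$, at the cost of a factor $1+o(1)$ and a negligible term. Furthermore,
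\[
v_{n-1}\{H_\theta(1)-n\}\sim\Lambda_n(\theta)-n(1+n/\theta)^{\alpha-1}=\theta\Lambda_n'(\theta).
\]
Hence, up to a negligible term and uniformly in $k$,
\[
\nabla\P_\theta(K_n\ge k)=\{1+o(1)\}\frac{k_n}{b_n}\kappa'(\theta/b_n)\,\P_{\theta+\alpha}(K_{n-1}=k-1).
\]
Integrate over $b_nF$. By Proposition \ref{prop:conc}, the integral of the left side tends to one, and the probability on the right is negligible when $|\theta/b_n-x|>\eps$. By continuity of $w$ and $\kappa'$, this gives (ii) with $\{K_{n-1}=k-1\}$ in place of $\{K_n=k\}$. It remains to apply this with sample size $n+1$ and with $k+1$ in place of $k$.
\end{proof}

\section{Diffusion limits for the group dynamics}

We can now identify the scaling limit of the number of clusters. Here $\cdist$ denotes convergence in distribution in the Skorohod space on $[0,\infty)$. Since the limits are continuous, it also holds for the locally uniform topology.

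\begin{theorem}\label{thm:diffusion}
Let $\alpha<1$. Let either $k_n$ satisfy \eqref{sparse}, with $I=(0,\infty)$ and $\tau_n,D$ as in \eqref{table}, or $k_n=n$, with $I=(0,1)$ and $\tau_n,D$ as in \eqref{denseD}. Consider the Moran models of Gibbs laws $\P^{(n)}$ with discount $\alpha$ such that, for some constants $z_n>0$ and some positive $\psi\in C^1(I)$,
\begin{equation}\label{smooth}
\P^{(n)}(K_n=k)\sim z_n\,\psi(k/k_n)\quad\text{uniformly for $k/k_n$ in compact subsets of $I$.}
\end{equation}
Assume that neither endpoint of $I$ is accessible for the diffusion
\begin{equation}\label{limit}
\d S(t)=\frac{(D\psi)'(S(t))}{\psi(S(t))}\,\d t+\sqrt{2D(S(t))}\,\d W(t).
\end{equation}
Assume also one of the following initial conditions.

\noindent\textup{(a)} The population starts from $\P_{\theta_n}$, where $\E_{\theta_n}K_n/k_n\to s_0\in I$, and $S(0)=s_0$.

\noindent\textup{(b)} The population starts from $\P^{(n)}$, the laws of $K_n/k_n$ are tight in $I$, and $S(0)$ has density proportional to $\psi$.

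\noindent Then, as $n\to\infty$,
\[
\big\{K_n(\lfloor\tau_nt\rfloor)/k_n,\ t\ge0\big\}\cdist S(\cdot).
\]
\end{theorem}

\begin{proof}
We work with $\xi_n=\kappa^{-1}(K_n/k_n)\in(0,\infty]$. The diffusion $\kappa^{-1}(S)$ has generator
\[
Af=w^{-1}(wa f')',\qquad w=(\psi\circ\kappa)\,\kappa',
\]
with $a$ as in \eqref{a}. We write $b=b_n$, $\tau=\tau_n$ and $x=\theta/b$. By Proposition \ref{prop:conc}, $\P_\theta(|\xi_n-x|>\eps)$ is negligible for every $\eps>0$. In case (a), $\theta_n/b\to\kappa^{-1}(s_0)$, and we choose the lattice so that it contains $\theta_n$.

Fix $f\in C_c^\infty(0,\infty)$. Take compact intervals $F_1,F_2,F_3\subset(0,\infty)$, each in the interior of the next, such that the interior of $F_1$ contains the support of $f$ and, in case (a), the point $\kappa^{-1}(s_0)$. Define
\[
\mu_n=\frac{\P^{(n)}}{z_nk_n},\qquad\rho_n=\frac1b\int_{bF_3}w(x)\,\P_\theta\,\d\theta.
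\]
These measures have the same conditional laws given $K_n$. So \eqref{smooth} and Proposition \ref{prop:local}(ii) give
\begin{equation}\label{compare}
\d\mu_n/\d\rho_n\to1\quad\text{uniformly on }\{\xi_n\in F_2\}.
\end{equation}
Set
\[
Q_n(u)=\int u^2\d\mu_n+\tau\En_{\mu_n}(u),\qquad g=f-Af,\qquad Q=\int(f^2+af'^2)w\,\d x=\int fgw\,\d x.
\]
Let $u_n$ solve the resolvent equation
\begin{equation}\label{resolvent}
u_n-\tau(T_nu_n-u_n)=g(\xi_n).
\end{equation}
Then $|u_n|\le\|g\|_\infty$, and for every function $h$ of the block sizes,
\begin{equation}\label{expand}
Q_n(u_n-h)=Q_n(u_n)-2\int g(\xi_n)h\,\d\mu_n+Q_n(h).
\end{equation}
The aim is to show that $u_n$ stays close to $f(\xi_n)$ along the path of the chain.

\smallskip
\emph{Step 1: $\limsup Q_n(u_n)\le Q$.} Let $u$ be a function of the block sizes, bounded uniformly in $n$, and let $U(\theta)=\E_\theta u$. For $x\in F_1$ the event $\{\xi_n\notin F_2\}$ has negligible $\P_\theta$ probability, and the minimiser in \eqref{form} can be taken bounded by $\|u\|_\infty$. Thus \eqref{compare} gives
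\[
Q_n(u)\ge\frac{1-o(1)}b\int_{bF_1}\{\E_\theta u^2+\tau\En_\theta(u)\}\,w(x)\,\d\theta-o(1).
\]
By Jensen's inequality, \eqref{flow} and \eqref{a},
\begin{equation}\label{lower}
\frac1b\int_{bF_1}\big\{U^2+a(x)(b\nabla U)^2\big\}w(x)\,\d\theta\le\{1+o(1)\}Q_n(u)+o(1).
\end{equation}
Now take $u=u_n$. Since $U$ is bounded and $awf'$ is $C^1$ with compact support, summation by parts gives
\begin{align*}
Q_n(u_n)=\int g(\xi_n)u_n\,\d\mu_n&=\frac1b\int_{bF_1}\{fw-(awf')'\}(x)\,U\,\d\theta+o(1)\\
&=\frac1b\int_{bF_1}\{f(x)U+a(x)f'(x)\,b\nabla U\}\,w(x)\,\d\theta+o(1).
\end{align*}
The first line shows that $Q_n(u_n)$ is bounded. The second, with the Cauchy--Schwarz inequality and \eqref{lower}, gives $Q_n(u_n)\le\{Q\,Q_n(u_n)\}^{1/2}+o(1)$, as required.

\smallskip
\emph{Step 2: a corrected version of $f(\xi_n)$.} Fix a small $\delta>0$. In this step, constants do not depend on $\delta$, and estimates hold for all large $n$. Take a grid $x_0<\cdots<x_N$ of spacing $\delta$ in the interior of $F_1$, with $f$ supported in $[x_0,x_N]$. Let $t_l$ be a lattice point nearest to $bx_l$, or $bx_l$ itself if $\alpha=0$. Define
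\[
\Psi_l=\frac1\tau\sum_{j\in\lambda}\sum_{j'=1}^jH_{t_l}(j')=\frac n\tau\sum_{i=0}^{n-1}\frac{\omega_i(t_l)}{i+1}\hat K_{i+1},\qquad
\Psi_l^-=\Psi_l-\frac{H_{t_l}(J)-n}{\tau}.
\]
The two expressions for $\Psi_l$ agree by \eqref{rarefaction}. The first shows that $\Psi_l^-$ is $\G$-measurable. The second shows that $m_l(\theta)=\E_\theta\Psi_l$ is nondecreasing in $\theta$. By \eqref{sizes}, $m_l$ is bounded on $bF_3$ and $\Psi_l-\Psi_l^-\to0$ uniformly. So, by Proposition \ref{prop:conc}, both $\Psi_l$ and $\Psi_l^-$ are within any fixed distance of $m_l(\theta)$ outside an event of negligible $\P_\theta$ probability.

If $|x-x_l|\le2\delta$, then \eqref{omega} gives $|H_{t_l}-H_\theta|\le C\delta H_\theta$. By \eqref{identity} and Propositions \ref{prop:resistance} and \ref{prop:local}(i),
\begin{equation}\label{slope}
\begin{split}
\tau\theta\,\nabla m_l(\theta)=\E_\theta\Cov_\theta\big(H_\theta(J),H_{t_l}(J)\mid\G\big)&=\{1+O(\delta)\}R_n(\theta),\\
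\E_\theta\{H_{t_l}(J)-n\}^2&=\{1+O(\delta)\}R_n(\theta).
\end{split}
\end{equation}
In particular, by \eqref{a},
\[
\Delta_l:=m_l(t_{l+1})-m_l(t_l)=\{1+O(\delta)\}\,\delta x_l/a(x_l).
\]
Let $\chi_l(y)$ be $\{y-m_l(t_l)\}/\Delta_l$ truncated to $[0,1]$, and put
\[
f_n=\ind\{\xi_n\in F_1\}\sum_{l=0}^{N-1}\{f(x_{l+1})-f(x_l)\}\chi_l(\Psi_l).
\]
Define the $\G$-measurable variable $f_n^-$ in the same way, with $\Psi_l^-$ in place of $\Psi_l$ and $K_{n-1}$ in place of $K_n$.

Let $0<\eps<\delta/2$ and $x\in F_3$. By the first line of \eqref{slope} and the monotonicity of $m_l$, the following holds outside an event of negligible $\P_\theta$ probability: $\chi_l(\Psi_l)$ and $\chi_l(\Psi_l^-)$ both equal $0$ if $x<x_l-\eps$, and both equal $1$ if $x>x_{l+1}+\eps$. For small $\eps$ the indicators in $f_n$ and $f_n^-$ can then be dropped, since both sums vanish unless $x\in[x_0-\eps,x_N+\eps]$. As $f_n$ and $f(\xi_n)$ vanish when $\xi_n\notin F_1$, we deduce from \eqref{compare} that
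\begin{equation}\label{close}
\mu_n(|f_n-f(\xi_n)|>C\delta)\ \text{ is negligible.}
\end{equation}
If $x_l+\eps<x<x_{l+1}-\eps$, only the $l$th term contributes to $f_n-f_n^-$, and \eqref{slope} gives
\[
\tau\E_\theta(f_n-f_n^-)^2\le\frac{\{f(x_{l+1})-f(x_l)\}^2}{\Delta_l^2}\cdot\frac{\{1+O(\delta)\}R_n(\theta)}\tau+o(1)\le a(x)f'(x)^2+C\delta.
\]
If $x$ is within $\eps$ of a grid point, at most two terms contribute, and the left side is at most $C$. For the remaining $x\in F_3$ it is negligible. Moreover $f_n-f_n^-$ vanishes when $\xi_n\notin F_2$. We integrate in $\theta$, use \eqref{form} with $h=f_n^-$ together with \eqref{compare} and \eqref{close}, and let $\eps\to0$. This gives
\[
\limsup Q_n(f_n)\le Q+C\delta,\qquad\liminf\int g(\xi_n)f_n\,\d\mu_n\ge Q-C\delta.
\]
By \eqref{expand} and Step 1,
\begin{equation}\label{small}
\limsup Q_n(u_n-f_n)\le C\delta.
\end{equation}

\smallskip
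\emph{Step 3: control along the path.} For a set $\mathcal A$ of states with hitting time $\varsigma\ge0$, let $h_{\mathcal A}(\lambda)$ be the mean of $(1+1/\tau)^{-\varsigma}$ for the chain started at $\lambda$. This function equals one on $\mathcal A$ and satisfies $h_{\mathcal A}-\tau(T_nh_{\mathcal A}-h_{\mathcal A})=0$ elsewhere. It therefore minimises $Q_n$ among functions equal to one on $\mathcal A$. We claim that, for fixed $t$,
\begin{equation}\label{maximal}
\P(\varsigma\le\tau t)\le e^t\,\E h_{\mathcal A}(\lambda(0))\le Ce^tQ_n(h_{\mathcal A})^{1/2}+o(1).
\end{equation}
The first bound is Markov's inequality. In case (b) the second holds because $\P^{(n)}=z_nk_n\mu_n$, and $z_nk_n$ is bounded by \eqref{smooth}. In case (a), put $U(\theta)=\E_\theta h_{\mathcal A}$. Then $U(\theta_n)$ is at most the average of $U$ over $bF_1$ plus $\int_{bF_1}|\nabla U|\,\d\theta$, and \eqref{lower} gives the claim.

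For the set in \eqref{close}, $Q_n(h_{\mathcal A})\le Q_n(\ind_{\mathcal A})\le(1+\tau)\mu_n(\mathcal A)\to0$. For $\mathcal A=\{|u_n-f_n|>\delta^{1/4}\}$, comparison with $\min(1,\delta^{-1/4}|u_n-f_n|)$ and \eqref{small} give $\limsup Q_n(h_{\mathcal A})\le C\delta^{1/2}$. Applying \eqref{maximal} to both sets and letting $\delta\to0$, we obtain
\begin{equation}\label{uniform}
\max_{m\le\tau t}\big|u_n(\lambda(m))-f(\xi_n(m))\big|\to0\quad\text{in probability.}
\end{equation}
The convergence also holds in mean, since the terms are bounded.

\smallskip
\emph{Step 4: identification of the limit.} By \eqref{resolvent},
\[
u_n(\lambda(m))-\frac1\tau\sum_{m'<m}\big\{u_n(\lambda(m'))-g(\xi_n(m'))\big\}
\]
is a martingale. By \eqref{uniform}, the process $f(\xi_n(\lfloor\tau\cdot\rfloor))$ is thus uniformly approximated by semimartingales with bounded drift, and that drift is uniformly close to $(f-g)(\xi_n)=Af(\xi_n)$. This holds for every $f\in C_c^\infty(0,\infty)$. These functions and the constants span a dense algebra on the one point compactification of $(0,\infty)$. Theorems 3.9.1 and 3.9.4 in \citet{EK86} then show that $\xi_n(\lfloor\tau\cdot\rfloor)$ is relatively compact as a process in that space.

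Every limit point is continuous, because $K_n$ moves by at most one per step. It starts from the law of $\kappa^{-1}(S(0))$ and solves the martingale problem for $A$ on $C_c^\infty(0,\infty)$. The coefficients of $A$ are continuous and $a>0$, so the solution is unique up to the exit time from any compact interval \citep[Chapters 7 and 10]{SV79}. Since the boundaries are inaccessible, the limit is $\kappa^{-1}(S)$, and the statement follows by applying $\kappa$.
\end{proof}

The prior enters \eqref{limit} only through the drift, which makes $\psi$ reversible. The inaccessibility assumption holds in particular when $\int\d s/(D\psi)$ diverges at both ends of $I$.

It is instructive to compare $D$ with the coefficient obtained by replacing the proportion of singletons with its mean $v_{n-1}$. In the sparse regime that coefficient would be $\tau_nv_{n-1}/k_n^2$. By \eqref{stirling} it diverges when $\alpha\ge-1$, so the substitution gives the wrong time scale. When $\alpha=-\gamma<-1$ it tends to $\gamma^{1+\gamma}s^{1+\gamma}$, which exceeds $D(s)$ by the factor $\gamma/(\gamma-1)$.

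\begin{corollary}\label{cor}
Consider the sparse regime.

\noindent\textup{(i)} Let $p>0$. For $\alpha=0$, take a Dirichlet process whose concentration has a gamma law with shape $p$ and scale $b_n$. For $\alpha\in(0,1)$, take a $\mathrm{GG}(\beta,\alpha)$ prior where $\beta$ has a gamma law with shape $p$ and scale $b_n/\alpha$. In equilibrium, $K_n(\lfloor n^2\cdot\rfloor)/k_n\cdist X(\cdot)^{1-\alpha}$, where $X$ is the stationary solution of
\[
\d X=\frac{X(p+1-X)}{r_\alpha(1)}\,\d t+\sqrt{\frac2{r_\alpha(1)}}\,X\,\d W .
\]
Here $r_0(1)=\pi^2/6-1$, and $r_{1/2}(1)=3-4\log2$ in the inverse Gaussian case.

\noindent\textup{(ii)} Let $\alpha=-\gamma\le-1$, and let the number of components be $\lceil k_nS_\gamma(0)\rceil$, where $S_\gamma$ is the stationary solution of \eqref{Sgamma}. In equilibrium, $K_n(\lfloor\sigma\tau_n\cdot/D(1)\rfloor)/k_n\cdist S_\gamma(\cdot)$.

\noindent\textup{(iii)} Let $\alpha=-1$ and take the fixed prior of \citet{G10}, which has $k$ components with probability $\eta(1-\eta)_{k-1}/k!$, where $0<\eta<1$. Start the population from $\P_{\lceil k_n\rceil}$. Then $K_n(\lfloor\tau_n\cdot\rfloor)/k_n\cdist\{\exp(\sqrt2\,W(t)-\eta t),\ t\ge0\}$.
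\end{corollary}

\begin{proof}
Suppose $\P^{(n)}$ is a mixture of the laws $\P_\theta$ whose mixing density with respect to $\d\theta$ is equivalent to $y_nw(\theta/b_n)$, locally uniformly in $\theta/b_n$, where $w$ is positive and $C^1$ and $y_n\ge n^{-C}$. Then \eqref{smooth} holds with $\psi\circ\kappa=w/\kappa'$. This follows from Proposition \ref{prop:local}(ii), since values $\theta\notin b_nF$ contribute a negligible amount by Proposition \ref{prop:conc} and stochastic monotonicity. If $\theta/b_n$ is tight in $(0,\infty)$, so is $K_n/k_n$.

In (i), $w(x)=x^{p-1}e^{-x}$. This is immediate for $\alpha=0$. For $\alpha>0$, the law of $\beta$ is the mixture of the laws $\mathrm{Gamma}(p+j,1)$, $j\ge0$, with weights $(p)_j(\alpha/b_n)^p(1-\alpha/b_n)^j/j!$. So $\P^{(n)}$ is the mixture of the laws $\P_{\alpha(p+j)}$ with the same weights. In (ii),
\[
w(x)=\psi(x)\propto x^{-1-\gamma}\exp\Big\{-\frac{\beta}{1+\sigma\gamma}x^{-\gamma-1/\sigma}\Big\},
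\]
and \eqref{Sgamma} has generator $\psi^{-1}(\sigma x^{1+\gamma}\psi f')'$. In both cases $\int\d s/(D\psi)$ diverges at $0$ and $\infty$. In (iii), $w(x)=\psi(x)=x^{-1-\eta}$, and \eqref{limit} reads $\d S=(1-\eta)S\,\d t+\sqrt2\,S\,\d W$. Theorem \ref{thm:diffusion} applies in each case.
\end{proof}

\section{Birth and death limits for fixed priors}

We now let $\alpha=-\gamma<0$ and keep the prior fixed. The number of components $M$ has a law $\nu$ with support $\{k\in\N:k\le k^*\}$, where $2\le k^*\le\infty$, and $\P=\sum_k\nu_k\P_{k\gamma}$. Then $K_n\to M$ almost surely, so no rescaling in space is needed. For $\gamma\ge1$ and $k\ge2$, set
\begin{equation}\label{rates}
\begin{array}{lll}
\gamma=1:\quad&\tau_n=n^2\log n,\quad&d_k=k(k-1),\\[1mm]
\gamma>1:&\tau_n=n^{1+\gamma},&d_k=(\gamma-1)\,k\,\Gamma(k\gamma)/\Gamma(k\gamma-\gamma).
\end{array}
\end{equation}
Let $N(\cdot)$ be the stationary Markov process whose semigroup is associated with the Dirichlet form
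\[
\En(f)=\sum_{k\ge2}\nu_kd_k\{f(k)-f(k-1)\}^2
\]
on its maximal domain in $L^2(\nu)$. This is the birth and death process with death rates $d_k$ and birth rates $\nu_{k+1}d_{k+1}/\nu_k$, reflected at infinity in case it explodes.

\begin{theorem}\label{thm:bd}
Let $\alpha=-\gamma<0$, let $\nu$ be as above, and let the population be in equilibrium.

\noindent\textup{(i)} If $\gamma\ge1$ and $\tau_n$ is as in \eqref{rates}, the finite dimensional distributions of $K_n(\lfloor\tau_n\cdot\rfloor)$ converge to those of $N(\cdot)$.

\noindent\textup{(ii)} Let $\gamma<1$. Suppose that, for some positive sequence $\tau_n$, the finite dimensional distributions of $K_n(\lfloor\tau_n\cdot\rfloor)$ converge to those of a Markov process $N^*(\cdot)$. Then $N^*$ is degenerate: either $N^*(t)=N^*(0)$ almost surely for each $t$, or its values at distinct times are independent.
\end{theorem}

\begin{proof}
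(i) Put $Q_n(u)=\E u^2+\tau_n\En_\P(u)$ and $Q(f)=\sum_k\nu_kf(k)^2+\En(f)$, and denote the bilinear form of $Q$ by $Q(\cdot,\cdot)$. Let $\mathcal R_n=\{1+\tau_n(1-T_n)\}^{-1}$, and let $\mathcal R$ be the corresponding resolvent of $N$. For bounded $g$, the functions $u_n=\mathcal R_ng(K_n)$ and $u=\mathcal Rg$ are bounded by $\|g\|_\infty$. We first show that
\begin{equation}\label{resconv}
\E\{u_n-u(K_n)\}^2\to0.
\end{equation}

Let $U_n(k)=\E_{k\gamma}u_n$. By superadditivity of \eqref{form} and by \eqref{flow},
\[
Q_n(u_n)\ge\sum_k\nu_kU_n(k)^2+\sum_{k\ge2}\nu_k\frac{\tau_nk^2}{R_n(k\gamma)}\{U_n(k)-U_n(k-1)\}^2.
\]
Proposition \ref{prop:resistance} and \eqref{rdiverge} give $\tau_nk^2/R_n(k\gamma)\to d_k$. Take any subsequence along which $U_n$ converges pointwise, say to $U$. Along it, $Q_n(u_n)=\E\{g(K_n)u_n\}$ converges to $\sum_k\nu_kg(k)U(k)$, and this limit is at least $Q(U)$ by Fatou's lemma. The limit therefore equals $Q(u,U)\le\{Q(u)Q(U)\}^{1/2}$, and so is at most $Q(u)$. Hence
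\begin{equation}\label{bdupper}
\limsup Q_n(u_n)\le Q(u).
\end{equation}

Fix $L\in\N$ with $L\le k^*$. Let $f(k)=u(\min(k,L))$ and $f(0)=f(1)$, and interpolate $f$ linearly on $[0,\infty)$. Put
\[
e_j=\frac{(j-1)!}{(1+\gamma)_{j-1}},\qquad j_n=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad s_n=\sum_{j\le j_n}e_j,\qquad\phi(j)=\frac1{s_n}\sum_{i\le\min(j,j_n)}e_i.
\]
Then $s_n\sim\log n$ if $\gamma=1$, and $s_n\to\gamma/(\gamma-1)$ if $\gamma>1$. Define $\Phi=\sum_{j\in\lambda}\phi(j)$ and $f_n=f(\Phi)$, and let $f_n^-$ be the same function of $\Pi_{n-1}$. With probability tending to one all blocks are larger than $j_n$, and then $f_n=f(K_n)$.

The difference $f_n-f_n^-$ vanishes when $J>j_n$, and in particular when $M=1$. When $J=j\le j_n$, it equals $e_j/s_n$ times an average slope $\Xi$ of $f$. For $\theta=k\gamma$ with $k\ge2$ we have $\theta-\gamma\ge1$, so \eqref{pj} gives $p_je_j\le v_{n-1}$. Therefore
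\begin{equation}\label{bdenergy}
\tau_n\E_{k\gamma}(f_n-f_n^-)^2\le\frac{\tau_nv_{n-1}}{s_n}\max_{j\le j_n}\E_{k\gamma}(\Xi^2\mid J=j).
\end{equation}
By \eqref{stirling}, the first factor on the right tends to $d_k$. Given $J=j$, the other blocks form a $\P_{(k-1)\gamma}$ partition of $n-j$ points. With probability tending to one, uniformly in $j\le j_n$, there are $k-1$ of them, all larger than $j_n$, and then $\Xi=f(k)-f(k-1)$. The right side of \eqref{bdenergy} thus tends to $d_k\{f(k)-f(k-1)\}^2$.

To sum over $k$, we check that it is bounded uniformly for large $k$ and $n$. Write $\bar k=\min(k,n)$. The first factor is at most $C\bar k^{1+\gamma}$, and $\Xi=0$ if the other blocks contribute at least $L$ to $\Phi$. By \eqref{chernoff}, there are at least $c\bar k$ other blocks, except with probability $2e^{-c\bar k}$. If $k>n^{1/8}$ this suffices, since each contributes at least $1/s_n$. If $k\le n^{1/8}$, the bound $p_i\le p_1/e_i$, applied to their partition, shows that the mean number of them with size at most $\sqrt n$ is bounded by
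\[
Cn(k/n)^{1+\gamma}\sum_{i\le\sqrt n}i^{\gamma-1}\le Ck^{1+\gamma}n^{-\gamma/2}\le Ck^{-1-\gamma}.
\]
Every larger block contributes at least $1/3$. In both cases $\P_{k\gamma}(\Xi\ne0\mid J=j)\le C\bar k^{-1-\gamma}$, which is the required bound.

By \eqref{form} and dominated convergence, $\limsup Q_n(f_n)\le Q(f)$. Expanding as in \eqref{expand} and using \eqref{bdupper},
\[
\limsup Q_n(u_n-f_n)\le Q(u)-2Q(u,f)+Q(f)=Q(u-f).
\]
The right side tends to zero as $L\uparrow k^*$, which proves \eqref{resconv}.

By iteration, $\varphi(\mathcal R_n)g(K_n)-\{\varphi(\mathcal R)g\}(K_n)\to0$ in $L^2$ for every polynomial $\varphi$. For $t>0$, approximate the function $y\mapsto e^{t(1-1/y)}$ uniformly on $[0,1]$ by polynomials. This gives
\[
e^{t\tau_n(T_n-1)}g(K_n)-(P_tg)(K_n)\to0\quad\text{in }L^2,
\]
where $P_t$ is the semigroup of $N$. The spectrum of $T_n$ lies in $[0,1]$, so $e^{t\tau_n(T_n-1)}-T_n^{m_n}\to0$ in operator norm whenever $m_n\sim\tau_nt$. The Markov property and induction on the number of time points now give (i).

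\smallskip
(ii) The probability that $K_n$ changes in a given step is at most $2\P(J=1)\to0$. Rounding of times is thus immaterial, and $N^*$ is stationary and reversible with marginal law $\nu$. Passing to a subsequence, we can assume either $\tau_n=o(n^2)$ or $\tau_n\ge cn^2$.

Suppose $\tau_n=o(n^2)$. The variable $\hat K_i$ changes by at most $i/n$ in one step. By the spectral theorem, its mean square increment over $m$ steps is at most $2m\En_\P(\hat K_i)\le2mi^2/n^2$, which tends to zero for $m=\lfloor\tau_nt\rfloor$. Also $K_n-\hat K_i\ge0$ has mean at most $k-\E_{k\gamma}K_i$ under $\P_{k\gamma}$. It therefore tends to zero in probability as $i\to\infty$, uniformly in $n\ge i$. Hence $N^*(t)=N^*(0)$ almost surely.

Suppose $\tau_n\ge cn^2$. For bounded $g$ and $t>0$, put
\[
u_n=T_n^{\lfloor\tau_nt\rfloor}g(K_n),\qquad u(k)=\E\{g(N^*(t))\mid N^*(0)=k\}.
\]
Then $\E\{u_nu(K_n)\}\to\sum_k\nu_ku(k)^2$. Since $N^*$ is Markov and reversible, we also have
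\[
\E u_n^2\to\E\{g(N^*(0))g(N^*(2t))\}=\sum\nolimits_k\nu_ku(k)^2.
\]
So $u_n-u(K_n)\to0$ in $L^2$. By the spectral theorem $\En_\P(u_n)=O(n^{-2})$, and by superadditivity $\En_{k\gamma}(u_n)=O(n^{-2})$ for each $k$ in the support of $\nu$.

Fix such a $k\ge2$ and let $\theta=k\gamma$. Put $\bar u_n(j)=\E_\theta(u_n\mid J=j)$ for $j\ge1$, and $\bar u_n(0)=\E_{\theta-\gamma}u_n$. The quantity $2\En_\theta(u_n)$ is the mean square change in $u_n$ when individual $n$ is redrawn from the $\P_\theta$ urn. Given $J=j$, the other blocks form a $\P_{\theta-\gamma}$ partition of $n-j$ points. The weights for joining one of them, or for opening a new block, are at least the weights of the $\P_{\theta-\gamma}$ urn for that partition, which add up to $\theta-\gamma+n-j$. After a draw from the latter urn, $u_n$ has mean $\bar u_n(j-1)$. Jensen's inequality thus gives
\[
2\En_\theta(u_n)\ge\sum_{j=1}^np_j\,\frac{\theta-\gamma+n-j}{\theta+n-1}\{\bar u_n(j)-\bar u_n(j-1)\}^2.
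\]
For $j\le n/2$ the fraction is at least $1/2$, and \eqref{pj} gives $p_j\ge cj^\gamma n^{-1-\gamma}$. As $\gamma<1$, the Cauchy--Schwarz inequality yields, for $0<\eps<1/2$,
\[
\max_{j\le\eps n}\{\bar u_n(j)-\bar u_n(0)\}^2\le4\En_\theta(u_n)\sum_{j\le\eps n}\frac1{p_j}\le C\eps^{1-\gamma}.
\]
On the other hand, $\P_\theta(J\le\eps n)$ is bounded away from zero. Hence $\E_\theta(u_n\mid J\le\eps n)\to u(k)$, while $\bar u_n(0)\to u(k-1)$. Letting $\eps\to0$ gives $u(k)=u(k-1)$. So $u$ is constant for every $g$ and $t>0$, and the Markov process $N^*$ has independent values.
\end{proof}

For the prior of \citet{G10}, the limit in Theorem \ref{thm:bd} has birth rates $k(k-\eta)$ and death rates $k(k-1)$. Its drift is $(1-\eta)k$ and its infinitesimal variance is close to $2k^2$ for large $k$, in agreement with the geometric Brownian motion of Corollary \ref{cor}(iii). Likewise, for $\gamma>1$ we have $d_k\sim(\gamma-1)\gamma^\gamma k^{1+\gamma}$, which is the coefficient $D$ in \eqref{table}.

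\begin{thebibliography}{99}\small

\bibitem[Ascolani and Zanella(2025)]{AZ25} Ascolani, F. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian finite mixture models. Preprint.

\bibitem[Beltr\'an and Landim(2012)]{BL12} Beltr\'an, J. and Landim, C. (2012). Metastability of reversible condensed zero range processes on a finite set. \emph{Probab. Theory Related Fields} \textbf{152}, 781--807.

\bibitem[Bercu et al.(2026)]{BCDF26} Bercu, B., Contardi, C., Dolera, E. and Favaro, S. (2026). A central limit theorem for the Ewens--Pitman random partition in the large-$\theta$ regime via a martingale approach. arXiv:2601.18935.

\bibitem[De Blasi et al.(2015)]{DB15} De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Pr\"unster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{37}, 212--229.

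\bibitem[Escobar and West(1995)]{EW95} Escobar, M.D. and West, M. (1995). Bayesian density estimation and inference using mixtures. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 577--588.

\bibitem[Ethier and Kurtz(1986)]{EK86} Ethier, S.N. and Kurtz, T.G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Feng and Sun(2026)]{FS26} Feng, S. and Sun, W. (2026). Dynamical models for the two-parameter Poisson--Dirichlet distribution and the Pitman--Yor process. arXiv:2606.08925.

\bibitem[Forman et al.(2021)]{FPRW21} Forman, N., Pal, S., Rizzolo, D. and Winkel, M. (2021). Ranked masses in two-parameter Fleming--Viot diffusions. arXiv:2101.09307.

\bibitem[Freedman(1975)]{F75} Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3}, 100--118.

\bibitem[Fulman(2009)]{F09} Fulman, J. (2009). Commutation relations and Markov chains. \emph{Probab. Theory Related Fields} \textbf{144}, 99--136.

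\bibitem[Gnedin(2010)]{G10} Gnedin, A. (2010). A species sampling model with finitely many types. \emph{Electron. Commun. Probab.} \textbf{15}, 79--88.

\bibitem[Gnedin and Pitman(2005)]{GP05} Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. \emph{Zap. Nauchn. Sem. POMI} \textbf{325}, 83--102.

\bibitem[Kipnis and Varadhan(1986)]{KV86} Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} \textbf{104}, 1--19.

\bibitem[Landim et al.(2023)]{LMS23} Landim, C., Marcondes, D. and Seo, I. (2023). Metastable behavior of weakly mixing Markov chains: the case of reversible, critical zero-range processes. \emph{Ann. Probab.} \textbf{51}, 157--227.

\bibitem[Landim et al.(2025)]{LMS25} Landim, C., Marcondes, D. and Seo, I. (2025). A resolvent approach to metastability. \emph{J. Eur. Math. Soc.} \textbf{27}.

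\bibitem[Lijoi et al.(2007)]{LMP07} Lijoi, A., Mena, R.H. and Pr\"unster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. \emph{J. R. Stat. Soc. B} \textbf{69}, 715--740.

\bibitem[Miller and Harrison(2018)]{MH18} Miller, J.W. and Harrison, M.T. (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} \textbf{113}, 340--356.

\bibitem[Mosco(1994)]{M94} Mosco, U. (1994). Composite media and asymptotic Dirichlet forms. \emph{J. Funct. Anal.} \textbf{123}, 368--421.

\bibitem[Petrov(2009)]{P09} Petrov, L. (2009). Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. \emph{Funct. Anal. Appl.} \textbf{43}, 279--296.

\bibitem[Pitman(2006)]{P06} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875. Springer.

\bibitem[Pitman and Yor(1997)]{PY97} Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25}, 855--900.

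\bibitem[Richardson and Green(1997)]{RG97} Richardson, S. and Green, P.J. (1997). On Bayesian analysis of mixtures with an unknown number of components. \emph{J. R. Stat. Soc. B} \textbf{59}, 731--792.

\bibitem[Ruggiero(2014)]{R14} Ruggiero, M. (2014). Species dynamics in the two-parameter Poisson--Dirichlet diffusion model. \emph{J. Appl. Probab.} \textbf{51}, 174--190.

\bibitem[Ruggiero and Sordello(2016)]{RS16} Ruggiero, M. and Sordello, M. (2016). Clustering dynamics in a class of normalised generalised gamma dependent priors. arXiv:1608.00733.

\bibitem[Ruggiero and Walker(2009)]{RW09} Ruggiero, M. and Walker, S.G. (2009). Countable representation for infinite dimensional diffusions derived from the two-parameter Poisson--Dirichlet process. \emph{Electron. Commun. Probab.} \textbf{14}, 501--517.

\bibitem[Ruggiero et al.(2013)]{RWF13} Ruggiero, M., Walker, S.G. and Favaro, S. (2013). Alpha-diversity processes and normalized inverse-Gaussian diffusions. \emph{Ann. Appl. Probab.} \textbf{23}, 386--425.

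\bibitem[Shi and Winkel(2021)]{SW21} Shi, Q. and Winkel, M. (2021). Up-down ordered Chinese restaurant processes with two-sided immigration, emigration and diffusion limits. arXiv:2012.15758.

\bibitem[Stroock and Varadhan(1979)]{SV79} Stroock, D.W. and Varadhan, S.R.S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.

\end{thebibliography}
\end{document}
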